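\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{The Exact Actuator Threshold for Scale-Free Formation Performance under Link Faults and Asymptotically Time-Invariant Relative Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much actuation a formation of double-integrator vehicles needs in order to keep its tracking errors below a network-independent bound under link faults. All followers run one protocol, which reads only the corrupted neighborhood error. It may be nonlinear and have any memory, provided that it is at rest under zero measurements and is time-invariant, at least asymptotically. The leaders have arbitrarily small errors. For convex input and disturbance sets, a geometric condition is shown to be necessary and sufficient. When it holds, a static relay enforces an explicit performance function under all nonnegative link weights that keep every follower reachable from a leader. When it fails, arbitrarily small faults, of finite but unrestricted rate, produce arbitrarily large errors on suitable acyclic networks. For Euclidean bounds $U$ on the input and $D$ on the disturbance in $\R^d$, the condition is $U>\sqrt d\,D$. Without faults, any $U>D$ suffices on acyclic networks that start in formation behind sufficiently accurate leaders.
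\end{abstract}

\begin{IEEEkeywords}
Multiagent systems (MASs), prescribed performance, communication link faults, actuator saturation, formation control, fundamental limitations
\end{IEEEkeywords}

\section{Introduction}
Teams of unmanned aerial vehicles (UAVs) and unmanned ground vehicles (UGVs) must hold formation with limited thrust and imperfect links. Zhang, Jiang and Ma \cite{zjm} combined three requirements of this task: prescribed performance, actuator saturation, and unknown time-varying corruption of the weights of a directed graph. Their design bounds the input along each coordinate axis and then treats the axes separately. A physical actuator limit is rarely a box, so this step appears to waste thrust. It raises the question of how much actuation tolerance to link faults really requires.

Uncertain links have been studied by several methods. In detail, Zelazo and B\"urger \cite{zb} and Li and Chen \cite{lc} derived robustness conditions for linear consensus protocols. Chen et al.\ \cite{chen} designed adaptive observers for corrupted weights. These results concern a given network and unconstrained inputs.

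Prescribed performance control (PPC) was introduced by Bechlioulis and Rovithakis \cite{br08} and carried over to networks in \cite{br17}. Gkesoulis et al.\ \cite{gk} recently treated event-based broadcasting. Stoorvogel et al.\ \cite{ssn} obtained scale-free protocols, which use no knowledge of the graph. These network designs constrain the neighborhood error, and the resulting bound on the true tracking error depends on the graph. Input limits in PPC are treated for a single plant in \cite{ni,dong}.

Obstructions to network-independent bounds are known for linear protocols, through the work of Seiler et al.\ \cite{sph} and Tegling et al.\ \cite{tbs}. The closest result for general controllers is due to Farnam and Sarlette \cite{fs}. They ruled out string stability for identical nonlinear controllers by an argument that needs a fixed positive sampling period. In continuous time, relays can reject bounded disturbances exactly \cite{cr,fpgu}, so the answer has to depend on the size and shape of the actuator set.

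This paper finds that dependence. The followers are assumed to share one protocol that uses only the neighborhood error, is at rest under zero measurements, and is asymptotically time-invariant. The contributions are as follows.

\begin{enumerate}
\item A geometric condition on the input and disturbance sets is proved to be necessary for a network-independent error bound. Necessity holds even on acyclic graphs, from zero initial errors, and with arbitrarily small positive bounds on the faults and on the leader errors. Network size and fault rate are not restricted. This is the main contribution.
\item The same condition is proved to be sufficient for an explicit performance function on the true errors. The weights may jump or vanish, as long as they are nonnegative and every follower stays reachable from a leader. Thus severe faults require no more actuation than tiny ones.
\item For Euclidean bounds, the critical ratio of input to disturbance is exactly $\sqrt2$ in the plane and $\sqrt3$ in space. On fault-free acyclic networks that start in formation, a ratio arbitrarily close to $1$ suffices if the leaders are accurate enough. The requirement is therefore discontinuous at zero fault amplitude.
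\end{enumerate}

The sufficiency proof uses familiar ideas, namely relay consensus \cite{cr,fpgu} and invariant hulls and boxes \cite{mor,msj}. Componentwise and direction-preserving relays are both studied in \cite{wei}. The necessity proof shares with \cite{fs} the principle that equal measurements force equal inputs. Its main new tool is Lemma~\ref{lem:amp}, which amplifies small faults through the network.

Section II formulates the problem. Section III gives the controller, the converse and the threshold. Section IV contains design examples, and Section V concludes.

\section{Preliminaries and problem formulation}
Notation: $|\cdot|$ is the Euclidean norm, and $\iota_1,\dots,\iota_d$ is the standard basis of $\R^d$. A vector $\xi\in\R^{2d}$ has position and velocity parts $\xi_p,\xi_v$. Signals on $[0,\infty)$ are extended by zero to negative times, and $(S_\tau\psi)(t)=\psi(t-\tau)$. The zero-state response of the double integrator is
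\[
(Gw)(t)=\Big(\int_0^t(t-s)w(s)\,ds,\ \int_0^tw(s)\,ds\Big).
\]

\subsection{Graph theory and convexity}
A network is a finite directed graph whose nodes are leaders and followers. A weight $a_{ij}>0$ means that follower $i$ receives from node $j$. Leaders have no incoming edges. The network is \emph{rooted} if every follower can be reached from some leader along edges of positive weight.

A finite family \emph{positively spans} a Euclidean space if its nonnegative combinations fill the space. Equivalently, every nonzero vector has positive inner product with some member. Equivalently, the family spans the space and has a vanishing combination with all coefficients positive \cite{davis}. By Carath\'eodory's theorem, a nonzero nonnegative combination can be rewritten as a positive combination of linearly independent members.

Let $C$ be a bounded convex neighborhood of $0$ in a finite-dimensional space, with gauge $g(x)=\inf\{t>0:x\in tC\}$. A point $x$ is \emph{regular} if $g(x)=1$ and $g$ is differentiable at $x$. Its \emph{normal} is $n=\nabla g(x)$. The next facts follow from \cite[Thm.~25.5, Cor.~24.5.1]{rock}.

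\begin{lemma}\label{lem:reg}
Regular points are dense in $\{g=1\}$, and their normals form a bounded set. At a regular point $x$, one has $n\cdot x=1$, $n\cdot x'\le g(x')$ for all $x'$, and
\begin{equation}\label{eq:strict}
g(x'+q)=g(x')+n\cdot q+o(|q|)
\end{equation}
as $(x',q)\to(x,0)$.
\end{lemma}

\subsection{UAV and UGV model}
After the inner-loop reduction used in \cite{zjm}, a vehicle is a double integrator in $\R^d$, with $d=2$ for a UGV and $d=3$ for a UAV. Any $d\ge1$ is allowed here. Including a disturbance $f_i$, write $\ddot x_i=u_i+f_i$. Let $x_0(t)$ be the reference trajectory and $o_i(t)$ the formation offset. The tracking error $e_i=(p_i,v_i)$, with $p_i=x_0+o_i-x_i$, satisfies
\begin{equation}\label{eq:model}
\dot p_i=v_i,\qquad \dot v_i=w_i-u_i .
\end{equation}
The lumped disturbance $w_i=\ddot x_0+\ddot o_i-f_i$ is called the \emph{load}.

\begin{assumption}\label{as:sets}
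The sets $\cU,\cW\subset\R^d$ are compact convex neighborhoods of $0$. Each follower has an input $u_i(t)\in\cU$ and its own arbitrary measurable load $w_i(t)\in\cW$. Each leader $r$ has an arbitrary error with $\dot p_r=v_r$ and $|p_r|,|v_r|,|\dot v_r|\le\epsilon$, where $\epsilon>0$ is fixed.
\end{assumption}

The support function of $\cW$ is denoted by $H(\nu)=\max_{w\in\cW}\nu\cdot w$.

\subsection{Problem formulation}
\subsubsection{Communication fault model}
As in \cite{zjm,chen}, faults replace $a_{ij}$ by an unknown weight $a^f_{ij}(t)$. Follower $i$ measures only
\begin{equation}\label{eq:xi}
\xi_i=\sum_j a^f_{ij}(t)(e_i-e_j).
\end{equation}
Two fault classes are used.

\emph{Severe faults:} the weights $a^f_{ij}\ge0$ are measurable and locally bounded, and the faulted network is rooted for almost every $t$.

\emph{$\delta$-faults}, $0\le\delta<1$: the nominal network is rooted and acyclic, the weights $a^f_{ij}$ are Lipschitz in time, and for each follower $i$,
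\[
|a^f_{ij}(t)-a_{ij}|\le\delta a_{ij},\qquad \sum_ja^f_{ij}(t)=\sum_ja_{ij}=1 .
\]

The second class is a small part of the first. Its faults are bounded, have bounded derivatives and preserve signs, as required in \cite{zjm}. They also preserve the weighted in-degrees.

\subsubsection{Protocols}
A \emph{protocol} specifies which measurable $\cU$-valued inputs $u$ may be applied on $[0,T]$, or on $[0,\infty)$, when $\xi$ is measured there. All followers in all networks use the same protocol. Allowing several inputs for one measurement covers discontinuous feedback.

Consider a follower with zero initial error under $\delta$-faults. Then
\begin{equation}\label{eq:psi}
\xi_i=\psi-Gu_i,\qquad \psi=Gw_i-\sum_ja^f_{ij}e_j .
\end{equation}
Accordingly, an \emph{excitation} is a locally Lipschitz $\R^{2d}$-valued signal $\psi$ with $\psi(0)=0$. An input $u$ is a \emph{response} to $\psi$ if the protocol allows $u$ for the measurement $\psi-Gu$.

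\begin{assumption}\label{as:prot}
The protocol has three properties.
\begin{enumerate}
\item \emph{Causality.} Restrictions of responses are responses. A response on $[0,T]$ extends to $[0,\infty)$, however the excitation is continued.
\item \emph{Rest.} The input $u=0$ is a response to $\psi=0$.
\item \emph{Asymptotic time invariance.} For each excitation $\psi$, there are responses $u^\tau$ to $S_\tau\psi$, vanishing on $[0,\tau]$, such that
\begin{equation}\label{eq:zeta}
\zeta(t)=\lim_{\tau\to\infty}(Gu^\tau)(\tau+t)
\end{equation}
exists for every $t\ge0$.
\end{enumerate}
\end{assumption}

Dominated convergence and the convexity of $\cU$ give
\begin{equation}\label{eq:zetaprop}
\zeta_p(t)=\int_0^t\zeta_v(s)\,ds,\qquad \zeta_v(t)\in t\,\cU .
\end{equation}

\begin{remark}
Every well-posed time-invariant controller started at rest satisfies Assumption~\ref{as:prot}, with $u^\tau=S_\tau u$. It may be adaptive, hybrid or infinite-dimensional, and it need not be odd. Its parameters may also vary for a finite time, as the performance functions simulated in \cite{zjm} do, provided that zero measurements leave its state at rest.
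\end{remark}

\begin{remark}
The information pattern \eqref{eq:xi} is that of the noncollaborative protocols in \cite{ssn}. It excludes absolute measurements, additional messages and knowledge of the graph. The observer-based scheme of \cite{zjm} uses such information and is not subject to the converse below.
\end{remark}

\subsection{Control objectives}
The strong objective is to keep every tracking error inside a decreasing performance function that does not depend on the network, under all severe faults.

The weak objective is mere boundedness. A protocol \emph{tolerates $\delta$-faults} if there is $\bar\rho<\infty$ such that $|p_i(t)|\le\bar\rho$ for all $i$ and $t$ whenever all vehicles start with zero error. The same $\bar\rho$ must serve for all networks with $\delta$-faults, all loads and leader errors in Assumption~\ref{as:sets}, and all solutions.

\section{Main Results}
Both objectives turn out to be governed by one condition.

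\medskip
\noindent\textbf{Condition (C).} \emph{There are vectors $\nu_1,\dots,\nu_m$ that positively span $\R^d$ and have the following property. Whenever $(\nu_k)_{k\in I}$ is linearly independent, some $u_I\in\cU$ satisfies}
\begin{equation}\label{eq:C}
\nu_k\cdot u_I>H(\nu_k)\qquad\text{for all }k\in I .
\end{equation}

Thus a single input must overcome the worst load in several directions at once, even if no single load is worst in all of them.

\subsection{Fault-tolerant controller with prescribed performance}
Suppose that (C) holds, and let $\gamma>0$ be the least slack in the finitely many inequalities \eqref{eq:C}. Define
\begin{multline*}
F(\sigma)=\{u\in\cU:\ \nu_k\cdot u\ge H(\nu_k)+\gamma\\
\text{for all $k$ with }\nu_k\cdot\sigma>0\}.
\end{multline*}

\begin{lemma}\label{lem:F}
$F(\sigma)$ is nonempty for every $\sigma\in\R^d$.
\end{lemma}
\begin{proof}
Let $J=\{k:\nu_k\cdot\sigma>0\}$, and let $P\subset\R^d$ be the polyhedron defined by the inequalities with $k\in J$. It contains all large multiples of $\sigma$. If $P\cap\cU=\emptyset$, some vector $q$ satisfies $\max_{\cU}q\cdot u<\inf_Pq\cdot u$. By linear programming duality, the infimum equals $\sum_{k\in I}\beta_k(H(\nu_k)+\gamma)$, where $I\subset J$, $\beta_k\ge0$ and $q=\sum_{k\in I}\beta_k\nu_k$. Taking a basic dual solution makes $(\nu_k)_{k\in I}$ independent. Then $q\cdot u_I$ is at least the infimum, a contradiction.
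\end{proof}

The control law is the relay
\begin{equation}\label{eq:law}
u_i\in F(\xi_{vi}+\lambda\xi_{pi}),\qquad\lambda>0 .
\end{equation}
The values of $F$ are compact and convex, and $F(\sigma')\subset F(\sigma)$ for $\sigma'$ near $\sigma$. Hence closed-loop solutions exist and extend to all times \cite{fil}. They include the Filippov solutions of every measurable selection of $F$. The law is time-invariant and $F(0)=\cU$, so Assumption~\ref{as:prot} holds.

Put $N(x)=\max_k\nu_k\cdot x$, which is sublinear and positive for $x\ne0$. Let $\kappa=\max_{x\neq0}N(-x)/N(x)$ and $s_i=v_i+\lambda p_i$. Every leader satisfies
\[
N(s_r)\le\beta:=\epsilon(1+\lambda)\max_k|\nu_k| .
\]
Choose $R\ge\beta$ and $\lambda$ so that, for all followers,
\begin{equation}\label{eq:gain}
\begin{gathered}
N(s_i(0))\le R,\qquad \lambda N(p_i(0))\le R,\\
2\lambda(1+\kappa)R\le\gamma .
\end{gathered}
\end{equation}
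This is possible for any given bound on the initial errors: take $R$ valid for all $\lambda\le1$, and then take $\lambda$ small. The performance function is defined by
\begin{equation}\label{eq:rho}
\dot\rho=-\lambda\rho+\max\{\beta,R-\gamma t/2\},\qquad\rho(0)=R/\lambda .
\end{equation}
It is nonincreasing and tends exponentially to $\beta/\lambda$.

\begin{theorem}\label{th:suff}
Suppose that Assumption~\ref{as:sets}, Condition (C) and \eqref{eq:gain} hold. On every network with severe faults, every solution of \eqref{eq:model}, \eqref{eq:xi} and \eqref{eq:law} satisfies
\[
N(s_i(t))\le\max\{\beta,R-\gamma t/2\},\qquad N(p_i(t))\le\rho(t)
\]
for all followers and all $t\ge0$.
\end{theorem}
\begin{proof}
Let $V=\max_iN(s_i)$, taken over the followers, and let $\bar V(t)=\max\{R,\max_{[0,t]}V\}$. From $\dot p_i=-\lambda p_i+s_i$ and sublinearity,
\begin{equation}\label{eq:conv}
N(p_i(t))\le e^{-\lambda t}\frac R\lambda+\int_0^te^{-\lambda(t-s)}V(s)\,ds .
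\end{equation}
Hence $\lambda N(p_i)\le\bar V$ and $N(v_i)\le(1+\kappa)\bar V$.

At almost every $t$, the network is rooted, and $V$ and all $s_i$ are differentiable and obey the dynamics. At such a time, every $\nu_k\cdot s_i$ that attains $V$ has derivative $\dot V$. Suppose that $V>\beta$. Fix a maximizing $k$, and consider the set of nodes with $\nu_k\cdot s_i=V$. It contains no leader, so one of its members $i$ receives from a node outside it. For this $i$,
\[
\nu_k\cdot(\xi_{vi}+\lambda\xi_{pi})=\sum_ja^f_{ij}\,\nu_k\cdot(s_i-s_j)>0 .
\]
By \eqref{eq:law} and \eqref{eq:gain},
\[
\dot V=\nu_k\cdot(w_i-u_i+\lambda v_i)\le-\gamma+\gamma\bar V/(2R).
\]
As long as $\bar V\le2R$, this gives $V\le R$. By continuity, $\bar V\equiv R$. Therefore $\dot V\le-\gamma/2$ almost everywhere on $\{V>\beta\}$, which proves the first bound. The second follows from \eqref{eq:conv}.
\end{proof}

\subsection{Necessity under arbitrarily small faults}
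Throughout this subsection, Assumptions~\ref{as:sets} and~\ref{as:prot} hold, and the protocol tolerates $\delta$-faults for some $\delta\in(0,1)$.

The argument studies the convex set $K$ of errors that networks can produce. Followers are first carried to the boundary of $K$ by their loads while they measure zero. At the boundary, small faults can still hide motion tangent to $K$. Followers at different boundary points, each pushed outward by its own worst load, then receive the same measurement. One input must hold all of them inside $K$, and this yields (C).

\subsubsection{Realizable errors}
A \emph{path} is a signal $y=(p,\dot p)$ with $\dot p$ locally Lipschitz. Its \emph{load} is $\ddot p$. It is \emph{light} if its load stays in a compact subset of $\inte\cW$. To \emph{cut off} $y$ by a smooth function $\varphi$ means to take the path with position $\varphi p$. Fix a smooth $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

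Let $\omega_1,\dots,\omega_{2d}$ be the paths with positions $\iota_a\cos t$ and $\iota_a\sin t$, $a=1,\dots,d$. Their values form an orthonormal basis of $\R^{2d}$ at each time. Let $\ell_l$ be $\epsilon'\omega_l$ cut off by $\chi$, with $\epsilon'>0$ so small that $\pm\ell_l$ are admissible leader errors.

A \emph{scenario} is a network with these $4d$ leaders, together with $\delta$-faults, loads and a solution on $[0,\infty)$ from zero errors. Finitely many scenarios can be merged into one by sharing the leaders. Let $\cT$ be the convex hull of the error trajectories of all nodes in all scenarios. Let $\cT_T$ consist of their restrictions to $[0,T]$. Positions and accelerations in $\cT$ are uniformly bounded. So are velocities, since
\[
|v(t)|\le|p(t+1)-p(t)|+\tfrac12\sup|\dot v| .
\]

A \emph{target} on $[0,T]$ is a signal
\begin{equation}\label{eq:target}
c=b+\sum_{l=1}^L\alpha_lz_l,\qquad b\pm z_l\in\cT_T,
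\end{equation}
where the scalar functions $\alpha_l$ are Lipschitz and $|\alpha_l|\le\delta/L$.

\begin{lemma}\label{lem:att}
Let $c$ be a target, $w$ a measurable $\cW$-valued signal, and $u$ a response to $Gw-c$ on $[0,T]$. Then $G(w-u)\in\cT_T$. In particular, a light path that is a target belongs to $\cT_T$.
\end{lemma}
\begin{proof}
Realize the $2L$ convex combinations $b\pm z_l$ in one scenario, and add a new follower. Give each combination total nominal weight $1/(2L)$, divided among its nodes according to its coefficients. Let the faults multiply the weights of $b\pm z_l$ by $1\pm L\alpha_l(t)$, frozen after time $T$. Weights of repeated nodes are added.

These are $\delta$-faults, and the faulted average of the neighbors is $c$. By \eqref{eq:psi}, the new follower can have error $G(w-u)$ on $[0,T]$, and this solution extends to $[0,\infty)$. For the last claim, take $Gw=c$ and $u=0$.
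\end{proof}

Taking $b=0$ and $z_l=\ell_l$ gives the following fact.

\smallskip
\noindent(S) \emph{Every light path on $[0,T]$ that vanishes on $[0,1]$ and is bounded by $\delta\epsilon'/(2d)$ belongs to $\cT_T$.}
\smallskip

Define the convex sets
\begin{align*}
K_t&=\{b(t):b\in\cT,\ b=0\text{ on }[0,1]\},\\
K&=\{x:\operatorname{dist}(x,K_t)\to0\text{ as }t\to\infty\}.
\end{align*}
The set $K$ is compact. The path with cubic position that goes from $0$ to $x$ in unit time has size and load $O(|x|)$. Hence (S) gives $0\in\inte K$. Moreover,
\begin{equation}\label{eq:inner}
Q\subset\inte K_t\quad\text{for all large }t
\end{equation}
whenever $Q\subset\inte K$ is compact. To see this, enclose $Q$ in the interior of a polytope with vertices in $K$, and approximate the vertices from $K_t$.

\subsubsection{Amplification of small faults}
A \emph{terminal} signal is a compactly supported Lipschitz signal $y$ on $(-\infty,0]$. Its value at $0$ need not vanish. Write $y^{[T]}(t)=y(t-T)$ for $t\in[0,T]$.

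\begin{lemma}\label{lem:amp}
If $y$ is a light terminal path with values in $\inte K$, then $y^{[T]}\in\cT_T$ for all large $T$.
\end{lemma}
\begin{proof}
Fix a large $T$ and put $\bar y=y^{[T]}$. Then $\bar y$ vanishes on $[0,1]$. By \eqref{eq:inner}, at each time either $\bar y(t)=0$ or $\bar y(t)\in\inte K_t$. Continuity and compactness of $[1,T]$ give $b_1,\dots,b_J\in\cT_T$ with
\begin{equation}\label{eq:hull}
\bar y(t)\in\inte\conv\{b_1(t),\dots,b_J(t)\},\quad t\in[1,T].
\end{equation}
The list is chosen to contain all $\pm\ell_l$, and its other members vanish on $[0,1]$.

Let $\mathcal F$ be the finite-dimensional space spanned by $\bar y$ and the $b_j$. The set $\mathcal C=\mathcal F\cap\cT_T$ is bounded and convex. It contains small positive and negative multiples of every generator, by (S) and the choice of leaders. So it is a neighborhood of $0$ in $\mathcal F$. Let $g_{\mathcal C}$ be its gauge. It suffices to show that $g_{\mathcal C}(\bar y)<1$.

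Suppose not, and put $y^0=\bar y/g_{\mathcal C}(\bar y)$. This path is light and satisfies \eqref{eq:hull}, and both properties are open in $\mathcal F$. By Lemma~\ref{lem:reg}, a regular point $y^*$ of $\mathcal C$ close to $y^0$ has them too. Its normal is a linear functional $\phi$ with $\phi(y^*)=1$ and $\phi\le1$ on $\mathcal C$. Normals are bounded, so $\phi(y^0)>0$ if $y^*$ is close enough.

Let $z_1,\dots,z_L$ be a basis of $\ker\phi$. Their values span $\R^{2d}$ at each $t\in[1,T]$. Otherwise, some functional $z\mapsto n\cdot z(t)$ with $n\ne0$ vanishes on $\ker\phi$. It is nonzero on $\mathcal F$ because the $\ell_l(t)$ span $\R^{2d}$. After rescaling $n$, it equals $\phi$. Then $n\cdot b_j(t)\le1=n\cdot y^*(t)$ for all $j$, contradicting \eqref{eq:hull} for $y^*$.

Let $Z(t)$ have columns $z_l(t)$. Put $\alpha=Z^{\mathsf T}(ZZ^{\mathsf T})^{-1}y^0$ on $[1,T]$ and $\alpha=0$ on $[0,1]$. Then $\alpha$ is Lipschitz and $y^0=\sum_l\alpha_lz_l$. Choose $\vartheta>0$ with $2\vartheta|\alpha_l|\le\delta/L$. For small $\eta>0$,
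\[
g_{\mathcal C}(y^*-\eta\vartheta y^0\pm\eta z_l)=1-\eta\vartheta\phi(y^0)+o(\eta)<1,
\]
so these $2L$ paths lie in $\cT_T$. Therefore
\[
y^*+\eta\vartheta y^0=(y^*-\eta\vartheta y^0)+\sum_l(2\vartheta\alpha_l)(\eta z_l)
\]
is a target. It is also a light path for small $\eta$, so it lies in $\mathcal C$ by Lemma~\ref{lem:att}. But $\phi$ exceeds $1$ on it, a contradiction.
\end{proof}

\subsubsection{Followers at the boundary}
From now on, $g$ is the gauge of $K$.

\begin{lemma}\label{lem:app}
There are regular points $\bar x_1,\dots,\bar x_m$ of $K$ with normals $n_k=(\pi_k,\nu_k)$, light terminal paths $y_k$, and $\eta>0$ such that:
\begin{enumerate}
\item the $\pi_k$ positively span $\R^d$, and $\pi_k\neq0$, $\nu_k\ne0$;
\item $y_k(0)=\bar x_k$, and $y_k(t)\in\inte K$ for $t<0$;
\item the load of $y_k$ equals $-\eta\nu_k$ near $t=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $B$ be an open ball about $0$, so small that the cubic path to each of its points is light and stays in $\inte K$. Take $v\ne0$ with $(0,v)\in B$, and let $t_v>0$ satisfy $g(t_vv,v)=1$. Let $\bar x=(\bar p,\bar v)$ be a regular point near $(t_vv,v)$, with normal $n=(\pi,\nu)$. Then $x^-=(\bar p-t_v\bar v,\bar v)$ lies in $B$.

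Follow the cubic path to $x^-$, and then coast with zero load for time $t_v$. The coasting arc is the segment from $x^-$ to $\bar x$. This gives a light terminal path $y$ with property 2). Also,
\[
t_v\,\pi\cdot\bar v=n\cdot(\bar x-x^-)\ge1-g(x^-),
\]
and the right side stays away from $0$ as $\bar x\to(t_vv,v)$. So $\bar x$ can be chosen with $\pi\cdot\bar v>0$ and $\pi\cdot v>0$. By compactness of the sphere of directions $v$, finitely many such $\pi$ positively span $\R^d$.

Next, suppose that $\nu=0$ at one of these points. Let $h>0$ be small. By Lemma~\ref{lem:amp}, for each large $T$ some $b\in\cT$ vanishes on $[0,1]$ and has $b(T)=(1-h^2)\bar x$. Accelerations in $\cT$ are bounded, so $b(T+h)=\bar x+hq_T$ with
\[
q_T=O(1),\qquad n\cdot q_T=\pi\cdot\bar v+O(h),
\]
uniformly in $T$. Put $q=(\bar v/4,0)$. By \eqref{eq:strict}, for a fixed small $h$,
\[
g(\bar x+h(2q-q_T))\le1-h\,\pi\cdot\bar v/4 .
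\]
By \eqref{eq:inner}, the point $\bar x+h(2q-q_T)$ lies in $K_{T+h}$ for all large $T$. So does its midpoint with $b(T+h)$, which is $\bar x+hq$. Hence $\bar x+hq\in K$, although $n\cdot(\bar x+hq)>1$. This contradiction shows that $\nu\ne0$.

Finally, let $z$ be a smooth terminal path with position $-\nu t^2/2$ near $0$. For some constants $c,C>0$,
\[
g(z(t))\le C\min\{|t|,1\},\quad 1-g(y(t))\ge c\min\{|t|,1\}.
\]
The second bound follows from convexity on the coasting arc and compactness before it. For small $\eta$, the path $y+\eta z$ is light and has properties 2) and 3).
\end{proof}

\begin{lemma}\label{lem:hide}
Given $M,\theta>0$, there is $h_0>0$ such that the following holds for $0<h\le h_0$, every $k$ and every $t_1>0$. Let $\psi$ be an excitation with limit $\zeta$ as in \eqref{eq:zeta}. Let $\tilde y$ be a path on $[0,t_1]$ with $\tilde y(0)=0$. Suppose that
\begin{enumerate}
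\item $|\tilde y-\psi|\le Mh$ on $[0,t_1]$;
\item $n_k\cdot(\tilde y-\psi)=0$ on $[t_1-1,t_1]$;
\item the terminal path $(1-\theta h)y_k+\tilde y(t_1+\cdot)$ has load in $\cW$.
\end{enumerate}
Then
\begin{gather}
(1-\theta h)\bar x_k+\tilde y(t_1)-\zeta(t_1)\in K,\label{eq:inK}\\
n_k\cdot\big(\psi(t_1)-\zeta(t_1)\big)\le\theta h .\label{eq:noover}
\end{gather}
\end{lemma}
\begin{proof}
Drop the index $k$, and let $r$ be the terminal signal $(\tilde y-\psi)(t_1+\cdot)$. The first task is to show that
\[
c=\big((1-\theta h)y+r\big)^{[T]}
\]
is a target for all large $T$.

The linear system $\dot p=v$, $\dot v=-\nu(\pi\cdot v)/|\nu|^2$ preserves $n\cdot(p,v)$. Take $2d-1$ of its solutions whose values form a basis of $n^\perp$ at time $0$, and hence at every time. Cut them off by $\chi(t+2)$. Add the $2d$ paths $\omega_l$, cut off by $\chi(t+t_1+2)\chi(-3t-1)$. This gives $L=4d-1$ terminal paths $z_l$. Their values and loads are bounded independently of $t_1$, and $n\cdot z_l=0$ on $[-1/3,0]$.

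The signal $\chi(3t+3)r$ is supported in $[-1,0]$ and takes values in $n^\perp$. Expand it in the first group of paths. The rest of $r$ is supported in $[-t_1-1,-2/3]$, where the second group is an orthonormal basis. Thus $r=\sum_l\alpha_lz_l$, with Lipschitz $\alpha_l$ and $|\alpha_l|\le CMh$, where $C$ depends only on $n$.

Put $\Lambda=CML/\delta$, and consider the terminal paths
\begin{equation}\label{eq:nbrs}
(1-\theta h)y\pm\Lambda hz_l .
\end{equation}
They are light for small $h$. By \eqref{eq:strict}, there is $t_*\in(0,1/3]$ such that, for small $h$ and $t\in[-t_*,0]$, their gauge is at most
\[
(1-\theta h)g(y(t))+\theta h/2<1 .
\]
For $t\le-t_*$, $g(y(t))$ is bounded away from $1$, so their gauge is again below $1$ for small $h$. These requirements define $h_0$, independently of $t_1$, $\psi$ and $\tilde y$. Lemma~\ref{lem:amp} applies to the paths \eqref{eq:nbrs}. Since $|\alpha_l|/(\Lambda h)\le\delta/L$, the signal $c$ is a target for all large $T$.

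Let $w$ be the load of the path in 3), shifted to end at $T$, and put $\tau=T-t_1$. Then $Gw-c=S_\tau\psi$ on $[0,T]$. By Lemma~\ref{lem:att}, $G(w-u^\tau)\in\cT_T$. This trajectory vanishes on $[0,1]$ for large $T$, so
\[
(1-\theta h)\bar x+\tilde y(t_1)-(Gu^\tau)(\tau+t_1)\in K_T .
\]
Letting $T\to\infty$ gives \eqref{eq:inK}. Taking the inner product with $n$ and using 2) gives \eqref{eq:noover}.
\end{proof}

\begin{theorem}\label{th:nec}
Suppose that Assumption~\ref{as:sets} holds. If a protocol satisfying Assumption~\ref{as:prot} tolerates $\delta$-faults for some $\delta\in(0,1)$, then Condition (C) holds.
\end{theorem}
\begin{proof}
The vectors $\nu_k$ of Lemma~\ref{lem:app} will satisfy (C). Choose $c_k>0$ with $\sum_kc_k=1$ and $\sum_kc_k\pi_k=0$. Put $\bar\nu=\sum_kc_k\nu_k$.

\emph{Step 1: $\bar\nu=0$.} Suppose not, and take $\theta=|\bar\nu|^2/2$. Choose $q_k\in\R^d$ with $\pi_k\cdot q_k=\nu_k\cdot\bar\nu$. Let $\psi(t)=h\chi(t)(0,\bar\nu)$, and let $\tilde y_k$ be the path with position $h\chi(t)q_k$.

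These signals, and the loads of the $\tilde y_k$, are $O(h)$. Also, $n_k\cdot(\tilde y_k-\psi)=0$ for $t\ge1$. So for one small $h$, Lemma~\ref{lem:hide} applies to every $k$ and every $t_1\ge2$, with the same $\zeta$. Multiplying \eqref{eq:noover} by $c_k$ and summing gives
\[
\bar\nu\cdot\zeta_v(t_1)\ge h|\bar\nu|^2/2\qquad\text{for all }t_1\ge2 .
\]
By \eqref{eq:zetaprop}, $\zeta_p$ is unbounded. This contradicts \eqref{eq:inK}.

\emph{Step 2: if $(n_k)_{k\in I}$ is linearly independent, some $u_I\in\cU$ satisfies \eqref{eq:C}.} Fix $0<\theta<\eta\min_k|\nu_k|^2$. For $k\in I$, choose $\hat w_k\in\cW$ with $\nu_k\cdot\hat w_k=H(\nu_k)$. Choose $n_k^*\in\R^{2d}$ with $n_k\cdot n_k^*=1$ and $n_l\cdot n_k^*=0$ for $l\in I\setminus\{k\}$. Define
\[
\tilde y_k=G\big(\hat w_k+(1-\theta h)\eta\nu_k\big),\quad
\psi=\sum_{k\in I}(n_k\cdot\tilde y_k)\,n_k^* .
\]
Apply Lemma~\ref{lem:hide} with $t_1=h$. On $[0,h]$ these signals are $O(h)$, and $n_k\cdot(\tilde y_k-\psi)\equiv0$. For small $h$, the load in hypothesis 3) equals $\hat w_k$ on $[-h,0]$, and it lies in $\cW$ before that.

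Put $u_I=\zeta_v(h)/h$. By \eqref{eq:zetaprop}, $u_I\in\cU$. The position parts of $\tilde y_k(h)$ and $\zeta(h)$ are $O(h^2)$. Dividing \eqref{eq:noover} by $h$ therefore gives
\[
\nu_k\cdot u_I\ge H(\nu_k)+\eta|\nu_k|^2-\theta-O(h),\qquad k\in I .
\]
For small $h$, this is \eqref{eq:C}.

\emph{Step 3: reduction to $\R^d$.} Let $E\subset\R^{2d}$ be the span of the $n_k$. By Step 1, $\sum_kc_kn_k=0$, so the $n_k$ positively span $E$. Since the $\pi_k$ span $\R^d$, $\dim E\ge d$.

Write any nonzero $(\pi,\nu)\in E$ as $\sum_{k\in I}\beta_kn_k$, with $\beta_k>0$ and $(n_k)_{k\in I}$ independent. Step 2 gives
\[
\nu\cdot u_I>\sum_{k\in I}\beta_kH(\nu_k)\ge0,
\]
so $\nu\ne0$. Hence $(\pi,\nu)\mapsto\nu$ is injective on $E$, and it is therefore an isomorphism onto $\R^d$. It follows that the $\nu_k$ positively span $\R^d$. If $(\nu_k)_{k\in I}$ is independent, then so is $(n_k)_{k\in I}$, and Step 2 supplies $u_I$.
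\end{proof}

\subsection{The exact actuator threshold}
To evaluate (C) for balls, all positively spanning families must be considered, including asymmetric ones.

\begin{lemma}\label{lem:ball}
Let finitely many vectors with $|\nu_k|\le1$ positively span a Euclidean space of dimension $d$. There are $\beta_k\ge0$, supported on a linearly independent subfamily, such that
\begin{equation}\label{eq:ball}
2\sum_k\beta_k-\Big|\sum_k\beta_k\nu_k\Big|^2\ge d .
\end{equation}
\end{lemma}
\begin{proof}
Use induction on $d$, the case $d=0$ being trivial. Discard zero vectors. Take a minimal subfamily with a positive dependence, and label it so that $\sum_{l=0}^jc_l\nu_l=0$, with $c_l>0$ and $\sum_lc_l=1$. Then $j\ge1$. By minimality, this is its only linear dependence up to scale. So it spans a $j$-dimensional space $X$, and any $j$ of its members form a basis of $X$.

Define $u_l\in X$ by $\nu_k\cdot u_l=1$ for $k\in\{0,\dots,j\}\setminus\{l\}$. Then $\nu_l\cdot u_l=1-1/c_l$. It follows that $\sum_lc_lu_l$ is orthogonal to $X$ and hence zero. It also follows that $c_l|u_l|\ge1-c_l$, so
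\begin{equation}\label{eq:simplex}
\sum_lc_l|u_l|^2\ge\Big(\sum_lc_l|u_l|\Big)^2\ge j^2\ge j .
\end{equation}

The projections of the whole family onto $X^\perp$ positively span $X^\perp$. The induction hypothesis gives coefficients $\beta'_k$, supported on vectors with independent projections. Write $\sum_k\beta'_k\nu_k=q+q^\perp$, with $q\in X$ and $q^\perp\in X^\perp$. Then $2\sum_k\beta'_k-|q^\perp|^2\ge d-j$.

By \eqref{eq:simplex} and $\sum_lc_lu_l=0$, some $l$ satisfies $|u_l|^2-2u_l\cdot q\ge j$. Write $u_l-q=\sum_{k=0}^j\beta''_k\nu_k$, with nonnegative coefficients and independent support. Since $\nu_k\cdot u_l\le1$ for $k\le j$, one has $\sum_k\beta''_k\ge u_l\cdot(u_l-q)$. The coefficients $\beta_k=\beta'_k+\beta''_k$ have independent support, and $\sum_k\beta_k\nu_k=u_l+q^\perp$. So the left side of \eqref{eq:ball} is at least
\[
d-j+2u_l\cdot(u_l-q)-|u_l|^2\ge d .\qedhere
\]
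\end{proof}

\begin{theorem}\label{th:main}
Suppose that Assumption~\ref{as:sets} holds, and let $0<\delta<1$. The following are equivalent.
\begin{enumerate}
\item Some protocol satisfying Assumption~\ref{as:prot} tolerates $\delta$-faults.
\item Condition (C) holds.
\item For every bound on the initial errors, some static protocol satisfying Assumption~\ref{as:prot} keeps all position errors within one bounded nonincreasing performance function, on all networks with severe faults.
\end{enumerate}
If $\cU$ and $\cW$ are Euclidean balls about $0$ with radii $U$ and $D$, these statements hold if and only if
\[
U>\sqrt d\,D .
\]
For such balls and $\delta=0$, statement 1) holds with $\bar\rho=\epsilon$ as soon as $U>D+\epsilon$.
\end{theorem}
\begin{proof}
Theorem~\ref{th:nec} gives 1)$\Rightarrow$2), and Theorem~\ref{th:suff} gives 2)$\Rightarrow$3). Since $\delta$-faults are severe faults, 3)$\Rightarrow$1).

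Now let the sets be balls. If $U>\sqrt d\,D$, then (C) holds for the vectors $\pm\iota_a$, with inputs whose coordinates are $\pm U/\sqrt d$. Conversely, suppose that (C) holds. Discard zero vectors and normalize so that $|\nu_k|=1$. Take $\beta_k$ from Lemma~\ref{lem:ball}, with support $I$, and put $q=\sum_k\beta_k\nu_k$. Then
\[
\frac{U^2}{D^2}\ge\frac{|u_I|^2}{D^2}\ge\frac{2q\cdot u_I}{D}-|q|^2>2\sum_k\beta_k-|q|^2\ge d .
\]

Finally, let $\delta=0$ and $U>D+\epsilon$. Put $\sigma_i=\xi_{vi}+\xi_{pi}$. Use $u_i=U\sigma_i/|\sigma_i|$, with any $u_i\in\cU$ allowed when $\sigma_i=0$. This law satisfies Assumption~\ref{as:prot}. By induction along the acyclic graph, each $e_i$ is a constant convex combination of the leader errors, as follows.

If this holds for the neighbors of $i$, their average has acceleration at most $\epsilon$. Hence
\[
\tfrac12\tfrac{d}{dt}|\sigma_i|^2\le-\big(U-D-\epsilon-|\xi_{vi}|\big)|\sigma_i| .
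\]
Whenever $\xi_i(t)=0$, it follows that $\sigma_i=0$ on an interval starting at $t$. There $\dot\xi_{pi}=-\xi_{pi}$, so $\xi_i=0$ as well. Since $\xi_i(0)=0$, continuity gives $\xi_i\equiv0$. Thus $e_i$ equals the average of its neighbors, and $|p_i|\le\epsilon$.
\end{proof}

\begin{remark}
For $D+\epsilon<U\le\sqrt d\,D$, the best network-independent bound is at most $\epsilon$ when $\delta=0$ and is infinite for every $\delta>0$. Each network in the converse is finite and has Lipschitz weights. Its size, number of neighbors and Lipschitz constant may grow with the error to be produced, and the proof gives no rate for this growth. Theorem~\ref{th:suff} concerns ideal continuous-time switching. For the effect of a fixed sampling period, see \cite{fs}.
\end{remark}

\section{Design Examples}
\subsection{Box and ball constraints}
Condition (C) always implies $\cW\subset\inte\cU$. Indeed, writing $\nu\ne0$ as a positive combination of independent $\nu_k$ gives $\nu\cdot u_I>H(\nu)$. If $\cU$ is a coordinate box, the converse holds, with the vectors $\pm\iota_a$ and the corners of the box as inputs. An analysis that starts from per-axis limits therefore sees no cost of link faults.

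Now let the acceleration be limited in norm to $U=5~\mathrm{m/s^2}$. A planar fleet tolerates faults exactly when $D<5/\sqrt2\approx3.54~\mathrm{m/s^2}$. A spatial fleet does so exactly when $D<5/\sqrt3\approx2.89~\mathrm{m/s^2}$. In both cases the componentwise relay
\[
u_i=\frac{U}{\sqrt d}\operatorname{sgn}(\xi_{vi}+\lambda\xi_{pi}),
\]
with $\lambda$ as in \eqref{eq:gain}, covers the whole feasible range. For balls, inscribing a cube and decoupling the axes is thus optimal among all protocols in Assumption~\ref{as:prot}.

\subsection{A UAV with spare vertical thrust}
For other shapes, the coordinate axes need not be the best directions. Let $\cU$ be a cylinder with horizontal radius $U_h$ and half-height $U_z$. Let $\cW$ be a cylinder with dimensions $D_h$ and $D_z$. The vectors $\pm\iota_a$ satisfy (C) only if $U_h>\sqrt2D_h$.

Take instead the six vectors $\pm(\theta_k,b)$, where $b>0$ and $\theta_1,\theta_2,\theta_3$ are horizontal unit vectors $120^\circ$ apart. Each has support value $H_0=D_h+bD_z$. The vectors $(0,1/b)$ and $(\frac43\theta_1,-\frac1{3b})$ have inner products $(1,1,1)$ and $(1,-1,-1)$ with the three vectors $(\theta_k,b)$. The other sign patterns follow by symmetry. So (C) holds if
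\[
U_h>\tfrac43H_0,\qquad U_z>H_0/b .
\]
For $D_h=1$, $D_z=0.05$ and $b=0.5$, the values $U_h=1.37<\sqrt2$ and $U_z=2.1$ suffice. Tilted switching directions let vertical thrust replace part of the horizontal margin.

\section{Conclusion}
This paper has characterized the actuator sets that permit network-independent formation performance under link faults. The characterization covers identical relative-feedback protocols that are at rest under zero measurements and asymptotically time-invariant. One geometric condition governs both arbitrarily small and severe faults, and for Euclidean bounds it reads $U>\sqrt d\,D$. Below this threshold, such a guarantee requires leaving the protocol class or restricting the networks or faults. It remains open whether persistently time-varying protocols with a common clock, or a known bound on the fault rate, can lower the threshold, and how fast the errors must grow with network size below it.

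\end{document}
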